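# Kernel Ridge Density Estimation with Random Sketching: a Short Proof of the Convergence Rate

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Consider an i.i.d. sample $\boldsymbol X_1,\dots,\boldsymbol X_n$ from a density $e^{f_0}$ on $\mathcal X=[0,1]^r$, where $f_0$ lies in a Hilbert space $\mathcal H$ with reproducing kernel $R$. Write $\mathbb P_nf=n^{-1}\sum_jf(\boldsymbol X_j)$ and $\mathbb Pf=\int_{\mathcal X}fe^{f_0}$. The kernel ridge density estimator $\widehat f_{KRD}$ minimizes

$$L_{n,\lambda}(f)=-\mathbb P_nf+\int_{\mathcal X}e^{f}+\lambda\|f\|_{\mathcal H}^2$$

over $\mathcal H$. Given a matrix $S\in\mathbb R^{p\times n}$, its sketched version minimizes the same criterion over

$$\mathcal H_S=\operatorname{span}\Big\{\sum_{j=1}^nS_{kj}R(\boldsymbol X_j,\cdot):k=1,\dots,p\Big\}.$$

Errors are measured by $\|f\|_\lambda^2=\|f\|_2^2+\lambda\|f\|_{\mathcal H}^2$, where $\|f\|_2^2=V(f,f)$ and $V(f,g)=\int_{\mathcal X}fg$.

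The main result of Anonymous (2023), called *the manuscript* below, is an upper bound for these estimators. Let $h^{-1}$ be the effective dimension, defined in Section 2, and suppose that $\lambda\to0$ and $nh^2\to\infty$. Theorem 4 of the manuscript gives

$$\|\widehat f_{KRD}-f_0\|_\lambda^2=O_P\Big(\lambda+\frac1{nh}\Big).$$

Its Theorem 1 is the version for $\mathcal H_S$, which has an extra term $\delta_n^2$ when $\mathcal H_S$ approximates $f_0$ to order $\delta_n$.

The manuscript leaves its assumptions and the statement of its Theorem 1 as placeholders, so we take them from its proofs. Those proofs use a bounded kernel and uniformly bounded eigenfunctions. For the sketch, control of the Taylor remainder also uses $\delta_n^2/h\to0$. Remark 1 shows that this last condition cannot simply be dropped for general subspaces.

Theorem 1 below contains both upper bounds, and Section 2 is its entire proof. We evaluate the score equation in one direction and apply

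$$t(e^t-1)\geqslant\frac{t^2}{1+|t|},\qquad t\in\mathbb R.\tag{1.1}$$

Since (1.1) holds on the whole line, the estimator need not first be confined to a neighborhood of $f_0$. The result is a linear inequality for the error. This replaces the manuscript's argument by contradiction, reduction to a sphere, and Taylor remainder estimates. A variance computation replaces its symmetrization and Rademacher complexity bounds.

The ingredients have precedents. Expanding the noise in eigenfunctions goes back to Silverman (1982) and Gu and Qiu (1993). The latter also use the score equation, but assume that the estimator lies in a set on which the Hessians are uniformly comparable. For penalized splines, Huang and Su (2021) use a local curvature condition and prove separate approximation and estimation theorems through a population minimizer. Inequality (1.1) is a scalar form of the gradient bounds for self-concordant functions (Nesterov, 2004; Bach, 2010; Sun and Tran-Dinh, 2019). The closest work in method is Marteau-Ferey et al. (2019), who combine such bounds with a population minimizer and concentration of the empirical Hessian. Here (1.1) is applied pointwise, directly between the estimator and an arbitrary approximant, and neither of those steps is needed.

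The later sections are supplements and are not used for Theorem 1. In the periodic ANOVA model, they reprove the manuscript's remaining theorems, on lower bounds and derivatives. They also verify the approximation hypothesis for two kinds of sketches, and bound the expected error of $\widehat f_{KRD}$ when $nh\lambda$ is bounded away from zero.

## 2. Upper Bound

**Assumption A.** *The function $f_0$ belongs to $\mathcal H$. The space $\mathcal H$ has a countable orthogonal basis $\{\psi_{\boldsymbol i}:\boldsymbol i\in\mathbb I\}$ with*

$$V(\psi_{\boldsymbol i},\psi_{\boldsymbol j})=\delta_{\boldsymbol{ij}},\qquad\|\psi_{\boldsymbol i}\|_{\mathcal H}^2=1/\rho_{\boldsymbol i},\qquad\|\psi_{\boldsymbol i}\|_{\sup}\leqslant C_\psi,\qquad\sum_{\boldsymbol i}\rho_{\boldsymbol i}<\infty.$$

The last sum equals $\int R(\boldsymbol x,\boldsymbol x)d\boldsymbol x$, so it is finite for a bounded kernel. Put

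$$w_{\boldsymbol i}=\frac1{1+\lambda/\rho_{\boldsymbol i}},\qquad h^{-1}=\sum_{\boldsymbol i}w_{\boldsymbol i},\qquad A_\lambda=C_\psi h^{-1/2},\qquad\kappa_n^2=\sum_{\boldsymbol i}w_{\boldsymbol i}\{(\mathbb P_n-\mathbb P)\psi_{\boldsymbol i}\}^2.$$

**Lemma 1.** *Under Assumption A, with $C_R=C_\psi(\sum\rho_{\boldsymbol i})^{1/2}$ and for every $g\in\mathcal H$:*

*(i) $\|g\|_{\sup}\leqslant A_\lambda\|g\|_\lambda$ and $\|g\|_{\sup}\leqslant C_R\|g\|_{\mathcal H}$;*

*(ii) $|(\mathbb P_n-\mathbb P)g|\leqslant\kappa_n\|g\|_\lambda$, and $\mathbb E\kappa_n^2\leqslant C_\psi^2/(nh)$;*

*(iii) $\lambda/h\to0$ as $\lambda\to0$.*

*Proof.* If $g=\sum c_{\boldsymbol i}\psi_{\boldsymbol i}$, then $\|g\|_\lambda^2=\sum c_{\boldsymbol i}^2/w_{\boldsymbol i}$ and $\|g\|_{\mathcal H}^2=\sum c_{\boldsymbol i}^2/\rho_{\boldsymbol i}$. The Cauchy–Schwarz inequality gives uniform convergence of the series and the three bounds involving $g$. The bound on $\mathbb E\kappa_n^2$ follows from $\operatorname{Var}(\mathbb P_n\psi_{\boldsymbol i})\leqslant C_\psi^2/n$. Finally, $\lambda/h\leqslant\sum\min(\lambda,\rho_{\boldsymbol i})\to0$ by dominated convergence. □

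By Lemma 1(i), $L_{n,\lambda}$ is continuous and differentiable on $\mathcal H$. It is also strongly convex, so it has a unique minimizer on each closed subspace.

**Theorem 1.** *Suppose that Assumption A holds, $\lambda\to0$ and $nh^2\to\infty$. Let $\widehat f$ minimize $L_{n,\lambda}$ over a closed subspace $\mathcal M\subseteq\mathcal H$, which may be random and depend on the data, such as $\mathcal H_S$. Suppose that some $f_*\in\mathcal M$ satisfies $\|f_*-f_0\|_\lambda=O_P(\delta_n)$, where $\delta_n^2/h\to0$. Then*

$$\|\widehat f-f_0\|_\lambda^2=O_P\Big(\delta_n^2+\lambda+\frac1{nh}\Big).$$

*In particular, taking $\mathcal M=\mathcal H$ and $f_*=f_0$ gives $\|\widehat f_{KRD}-f_0\|_\lambda^2=O_P(\lambda+1/(nh))$.*

*Proof.* Inequality (1.1) holds because $e^{|t|}\geqslant1+|t|$ gives $|e^t-1|\geqslant1-e^{-|t|}\geqslant|t|/(1+|t|)$.

Set $g=\widehat f-f_*$, $\Delta=\|f_*-f_0\|_\lambda$ and $b=\|f_0\|_{\sup}+A_\lambda\Delta$, so that $|f_0|,|f_*|\leqslant b$. Since $g\in\mathcal M$, the derivative of $L_{n,\lambda}$ at $\widehat f$ in the direction $g$ vanishes:

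$$\int e^{\widehat f}g+2\lambda\langle\widehat f,g\rangle_{\mathcal H}=\mathbb P_ng.$$

Therefore

$$\begin{aligned}
\frac{\|g\|_2^2}{1+\|g\|_{\sup}}+\lambda\|g\|_{\mathcal H}^2
&\overset{\text{(i)}}{\leqslant}e^b\Big\{\int e^{f_*}(e^g-1)g+2\lambda\|g\|_{\mathcal H}^2\Big\}\\
&\overset{\text{(ii)}}{=}e^b\Big\{(\mathbb P_n-\mathbb P)g+\int(e^{f_0}-e^{f_*})g-2\lambda\langle f_*,g\rangle_{\mathcal H}\Big\}\\
&\overset{\text{(iii)}}{\leqslant}\epsilon\|g\|_\lambda,
\end{aligned}\tag{2.1}$$

where $\epsilon=e^b\{\kappa_n+(e^b+2)\Delta+2\lambda^{1/2}\|f_0\|_{\mathcal H}\}$. Step (i) is (1.1), and step (ii) is the score equation. Step (iii) uses Lemma 1(ii) and Cauchy–Schwarz, together with $|e^{f_0}-e^{f_*}|\leqslant e^b|f_0-f_*|$ and $\lambda^{1/2}\|f_*\|_{\mathcal H}\leqslant\lambda^{1/2}\|f_0\|_{\mathcal H}+\Delta$.

The left side of (2.1) is at least $\|g\|_\lambda^2/(1+\|g\|_{\sup})$. Hence, for every sample,

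$$\|g\|_\lambda\leqslant\epsilon(1+\|g\|_{\sup})\leqslant\epsilon+A_\lambda\epsilon\|g\|_\lambda.\tag{2.2}$$

Thus $\|\widehat f-f_0\|_\lambda\leqslant2\epsilon+\Delta$ whenever $A_\lambda\epsilon\leqslant1/2$. By the hypotheses and Lemma 1, $b=O_P(1)$ and

$$\epsilon^2=O_P\Big(\delta_n^2+\lambda+\frac1{nh}\Big),\qquad A_\lambda^2\epsilon^2=O_P\Big(\frac{\delta_n^2}h+\frac\lambda h+\frac1{nh^2}\Big)=o_P(1).$$

This proves the theorem. □

The proof is unchanged if Lebesgue measure is replaced by another finite measure. It therefore also covers the manuscript's models with discrete coordinates.

## 3. Some Lemmas

### 3.1. Tensor Product Space

Let $\varphi_1=1$, $\varphi_{2k}(x)=\sqrt2\sin(2\pi kx)$ and $\varphi_{2k+1}(x)=\sqrt2\cos(2\pi kx)$. For $\boldsymbol i\in\mathbb N_+^r$, write $[\boldsymbol i]=i_1\cdots i_r$. The manuscript computes explicit rates in the following periodic ANOVA model.

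**Assumption B.** *For some $m>1/2$ and $1\leqslant q\leqslant r$, the set $\mathbb I$ consists of the $\boldsymbol i\in\mathbb N_+^r$ with at most $q$ entries above $1$. The basis of $\mathcal H$ is $\psi_{\boldsymbol i}(\boldsymbol x)=\prod_k\varphi_{i_k}(x_k)$, and $\rho_{\boldsymbol i}\asymp[\boldsymbol i]^{-2m}$.*

This basis meets the conditions of Assumption A with $C_\psi=2^{q/2}$. Define $n_q=n/(\log n)^{q-1}$ and

$$\nu(N)=|\{\boldsymbol i\in\mathbb I:[\boldsymbol i]\leqslant N\}|,\qquad\mathbb J_N=\{\boldsymbol i\in\mathbb I:i_1,\dots,i_q\geqslant2,\ [\boldsymbol i]\leqslant N\}.$$

**Lemma 2.** *Under Assumption B:*

*(i) for fixed $\beta\geqslant0$ and large $N$, $\nu(N)\lesssim N(\log N)^{q-1}$ and $\sum_{\boldsymbol i\in\mathbb J_N}[\boldsymbol i]^{2\beta}\gtrsim N^{2\beta+1}(\log N)^{q-1}$;*

*(ii) $h^{-1}\asymp\lambda^{-1/(2m)}[\log(1/\lambda)]^{q-1}$ as $\lambda\to0$;*

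*(iii) $\|\partial^{\boldsymbol\beta}g\|_2^2\lesssim\lambda^{-\beta_{\max}/m}\|g\|_\lambda^2$ for $g\in\mathcal H$, if the multi-index $\boldsymbol\beta$ has largest entry $\beta_{\max}\leqslant m$.*

*Proof.* (i) Choose $q$ coordinates outside which $\boldsymbol i$ equals $1$. Fix the first $q-1$ of them, and let $D$ be their product. The last has at most $N/D$ possible values, and the sum of $1/D$ is at most $(1+\log N)^{q-1}$.

For the second bound, restrict $i_1,\dots,i_{q-1}$ to $[2,N^{1/q}]$. Then $N/D\geqslant2$ and $\sum_{2\leqslant j\leqslant N/D}(Dj)^{2\beta}\gtrsim N^{2\beta+1}/D$. The sum of $1/D$ over this range is of order $(\log N)^{q-1}$.

(ii) With $N=\lambda^{-1/(2m)}$, we have $w_{\boldsymbol i}\asymp\min\{1,(N/[\boldsymbol i])^{2m}\}$. Hence $|\mathbb J_N|\lesssim h^{-1}\lesssim\sum_{k\geqslant0}2^{-2mk}\nu(2^kN)$. Apply (i) and $2m>1$.

(iii) The functions $\partial^{\boldsymbol\beta}\psi_{\boldsymbol i}$ are $V$-orthogonal, with squared norms $\lesssim[\boldsymbol i]^{2\beta_{\max}}$. Compare coefficients using $t^{\beta_{\max}/m}\leqslant1+t$ at $t=\lambda[\boldsymbol i]^{2m}$. □

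Part (ii) is known from Lin (2000), and part (iii) corresponds to Lemma 18 of the manuscript.

**Remark 1.** Theorem 1 is false if $\delta_n^2/h\to0$ is weakened to $\delta_n\to0$. Take Assumption B with $r=q=m=1$, so that $\lambda\asymp h^2$, and let $f_0\neq0$. Let $\phi\geqslant0$ be a nonzero smooth function supported in $(0,1)$, and let $\mathcal M$ be spanned by $f_*=f_0+h^{-1/4}\phi(\cdot/h)$. Then $\|f_*-f_0\|_\lambda\asymp h^{1/4}\to0$. However, for small $h$ and all $t\in[1/2,2]$,

$$L_{n,\lambda}(tf_*)\geqslant ch\exp(ch^{-1/4})-Ch^{-1/4}>1=L_{n,\lambda}(0).$$

Hence $\|\widehat f-f_*\|_2\geqslant\|f_*\|_2/2$, and $\widehat f$ is inconsistent.

### 3.2. Sketching Matrices

The manuscript does not specify the law of $S$. The next lemma supplies $f_*$ for two standard choices. The projection argument follows Gu and Qiu (1993) and Gu and Wang (2003). In regression, Gaussian sketches with size of the order of the effective dimension were analyzed by Yang et al. (2017).

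**Lemma 3.** *Suppose that Assumption A holds, $h\to0$, $nh^2\to\infty$, and either*

*(a) $S$ consists of the first $p$ rows of $I_n$, and $ph^2\to\infty$; or*

*(b) $S$ has i.i.d. $N(0,1)$ entries independent of the data, and $p\geqslant C_0/h$ for a sufficiently large $C_0$ depending only on $C_\psi$ and $\|f_0\|_{\sup}$.*

*Then the $\mathcal H$-orthogonal projection $f_*$ of $f_0$ onto $\mathcal H_S$ satisfies $\|f_*-f_0\|_\lambda^2\leqslant2\lambda\|f_0\|_{\mathcal H}^2$ with probability tending to one.*

*Proof.* Put $v=f_0-f_*$ and $b=\|f_0\|_{\sup}$. Orthogonality gives $\|v\|_{\mathcal H}\leqslant\|f_0\|_{\mathcal H}$ and $S(v(\boldsymbol X_j))_{j\leqslant n}=0$. It suffices to show that $\mathbb Pv^2\leqslant e^{-b}\|v\|_\lambda^2/2$. Indeed, this gives $\|v\|_2^2\leqslant\|v\|_\lambda^2/2$, and so $\|v\|_\lambda^2\leqslant2\lambda\|v\|_{\mathcal H}^2$.

As in Lemma 1, Cauchy–Schwarz gives $|(\mathbb P_k-\mathbb P)g^2|\leqslant\tau_k\|g\|_\lambda^2$ for all $g\in\mathcal H$, where

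$$\tau_k^2=\sum_{\boldsymbol i,\boldsymbol j}w_{\boldsymbol i}w_{\boldsymbol j}\{(\mathbb P_k-\mathbb P)(\psi_{\boldsymbol i}\psi_{\boldsymbol j})\}^2,\qquad\mathbb E\tau_k^2\leqslant\frac{C_\psi^4}{kh^2}.$$

Case (a) follows, since $\mathbb P_pv^2=0$ and $\tau_p=o_P(1)$.

For (b), we use Theorem 1.4 of Liaw et al. (2017). For bounded $T\subset\mathbb R^n$ and $u\geqslant0$, it states that with probability at least $1-e^{-u^2}$,

$$\sup_{z\in T}\big||Sz|-\sqrt p\,|z|\big|\leqslant C\Big\{\mathbb E\sup_{z\in T}Z^\top z+u\sup_{z\in T}|z|\Big\}.$$

Here $Z\sim N(0,I_n)$, $|\cdot|$ is the Euclidean norm, and $C$ is absolute.

Condition on the data, and take $T=\{n^{-1/2}(g(\boldsymbol X_j))_{j\leqslant n}:\|g\|_\lambda\leqslant1\}$ and $u=A_\lambda\to\infty$. By Cauchy–Schwarz, the expectation is at most $(\sum w_{\boldsymbol i}\mathbb P_n\psi_{\boldsymbol i}^2)^{1/2}\leqslant A_\lambda$. Also $|z|^2\leqslant e^b+\tau_n$ on $T$, and $\tau_n=o_P(1)$. Thus, with probability tending to one,

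$$\mathbb Pv^2\leqslant\Big\{\frac{C^2C_\psi^2(1+\sqrt{e^b+1})^2}{ph}+\tau_n\Big\}\|v\|_\lambda^2.$$

A large $C_0$ completes the proof. □

Case (a) includes $S=I_n$, which gives the $n$-term kernel expansion displayed in the manuscript's introduction.

## 4. Lower Bound

The following statement contains Theorems 2 and 3 of the manuscript. We keep essentially its index set, but replace the packing argument and Fano's lemma with the van Trees argument (Gill and Levit, 1995), which is written out in full. Let $\Omega$ be the set of $f\in\mathcal H$ with $\|f\|_{\mathcal H}\leqslant1$ and $\int e^f=1$.

**Theorem 2.** *Under Assumption B, let $\boldsymbol\beta$ have $q$ entries equal to an integer $\beta\in[0,m)$ and all other entries zero. Then, for large $n$,*

$$\inf_G\sup_{f\in\Omega}\mathbb E_f\|G-\partial^{\boldsymbol\beta}f\|_2^2\gtrsim n_q^{-\frac{2(m-\beta)}{2m+1}},$$

*where $G$ ranges over all $L_2$-valued estimators based on $n$ observations from $e^f$.*

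*Proof.* Relabel the coordinates so that $\beta_1=\dots=\beta_q=\beta$. Take $N=c_0n_q^{1/(2m+1)}$ with $0<c_0\leqslant1$. For $\theta\in[-n^{-1/2},n^{-1/2}]^{\mathbb J_N}$, set

$$u_\theta=\sum_{\boldsymbol i\in\mathbb J_N}\theta_{\boldsymbol i}\psi_{\boldsymbol i},\qquad f_\theta=u_\theta-\log\int e^{u_\theta}.$$

Lemma 2(i) gives $\|u_\theta\|_{\mathcal H}^2\lesssim N^{2m}\nu(N)/n\lesssim c_0^{2m+1}$. Moreover, $1\in\mathcal H$ and $|\log\int e^{u_\theta}|\leqslant\|u_\theta\|_{\sup}\leqslant C_R\|u_\theta\|_{\mathcal H}$. Hence every $f_\theta$ lies in $\Omega$ if $c_0$ is a small constant.

Draw the $\theta_{\boldsymbol i}$ independently from the density $\omega(t)=\sqrt n\cos^2(\pi\sqrt n\,t/2)$ on $|t|\leqslant n^{-1/2}$. The logarithmic derivative in $\theta_{\boldsymbol i}$ of the joint density of $\theta$ and the sample is

$$s_{\boldsymbol i}=\frac{\omega'(\theta_{\boldsymbol i})}{\omega(\theta_{\boldsymbol i})}+\sum_{j=1}^n\Big\{\psi_{\boldsymbol i}(\boldsymbol X_j)-\int\psi_{\boldsymbol i}e^{f_\theta}\Big\}.$$

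The first term has second moment $\pi^2n$, and the summands are independent and centered given $\theta$. Thus $\mathbb Es_{\boldsymbol i}^2\leqslant(\pi^2+2^q)n$. Since $\omega$ vanishes at its endpoints, integration by parts gives $\mathbb E\{(T-\theta_{\boldsymbol i})s_{\boldsymbol i}\}=1$ for every square-integrable statistic $T$. By Cauchy–Schwarz, every statistic satisfies

$$\mathbb E(T-\theta_{\boldsymbol i})^2\geqslant\frac1{(\pi^2+2^q)n}.\tag{4.1}$$

The functions $e_{\boldsymbol i}=\partial^{\boldsymbol\beta}\psi_{\boldsymbol i}$, $\boldsymbol i\in\mathbb J_N$, are orthogonal to each other and to constants, and $\|e_{\boldsymbol i}\|_2^2\asymp[\boldsymbol i]^{2\beta}$. With $T_{\boldsymbol i}=V(G,e_{\boldsymbol i})/\|e_{\boldsymbol i}\|_2^2$, we obtain

$$\mathbb E\|G-\partial^{\boldsymbol\beta}f_\theta\|_2^2\overset{\text{(i)}}{\geqslant}\sum_{\boldsymbol i\in\mathbb J_N}\|e_{\boldsymbol i}\|_2^2\,\mathbb E(T_{\boldsymbol i}-\theta_{\boldsymbol i})^2\overset{\text{(ii)}}{\gtrsim}\frac{N^{2\beta+1}(\log N)^{q-1}}n\asymp n_q^{-\frac{2(m-\beta)}{2m+1}}.$$

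Step (i) is Bessel's inequality, and step (ii) combines (4.1) with Lemma 2(i). The maximal risk over $\Omega$ is at least this average. □

## 5. Density Estimation

The lower bound concerns expected loss, whereas the manuscript's upper bounds hold in probability. Because (2.1) and (2.2) hold for every sample, they also bound the expected loss.

**Theorem 3.** *Under Assumption A, suppose that $\|f_0\|_{\mathcal H}\leqslant M$ and $nh\lambda\geqslant c_1>0$. Then $\mathbb E\|\widehat f_{KRD}-f_0\|_\lambda^2\leqslant C\lambda$, where $C$ depends only on $M$, $c_1$, $C_\psi$ and $C_R$.*

*Proof.* In (2.1) and (2.2), take $\mathcal M=\mathcal H$ and $f_*=f_0$, so that $\epsilon\leqslant e^{C_RM}(\kappa_n+2M\lambda^{1/2})$. By (2.1), $\|g\|_{\sup}^2\leqslant C_R^2\|g\|_{\mathcal H}^2\leqslant C_R^2\epsilon\|g\|_\lambda/\lambda$. Substituting into the first inequality of (2.2) gives

$$\|g\|_\lambda\leqslant\epsilon+\Big(\frac{C_R^2\epsilon^3}\lambda\|g\|_\lambda\Big)^{1/2},\qquad\text{and so}\qquad\|g\|_\lambda\leqslant2\epsilon+\frac{C_R^2\epsilon^3}\lambda.$$

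Hoeffding's inequality gives $\mathbb E\{(\mathbb P_n-\mathbb P)\psi_{\boldsymbol i}\}^6\lesssim n^{-3}$. Minkowski's inequality then gives $(\mathbb E\kappa_n^6)^{1/3}\lesssim1/(nh)\lesssim\lambda$. Hence $\mathbb E\epsilon^6\lesssim\lambda^3$ and $\mathbb E\epsilon^2\lesssim\lambda$, which proves the claim. □

### 5.1. Derivative Estimation

The last result contains Theorem 5 of the manuscript.

**Theorem 4.** *Suppose that Assumptions A and B hold, $\beta_{\max}<m$, $\lambda\to0$ and $nh^2\to\infty$. Let $\widehat f$ be either $\widehat f_{KRD}$ or the sketched estimator with $S$ as in Lemma 3. Then*

$$\|\partial^{\boldsymbol\beta}\widehat f-\partial^{\boldsymbol\beta}f_0\|_2^2=O_P\Big(\lambda^{1-\frac{\beta_{\max}}m}+n_q^{-1}\lambda^{-\frac{1+2\beta_{\max}}{2m}}\Big).$$

*The choice $\lambda\asymp n_q^{-2m/(2m+1)}$ is admissible and gives the rate $n_q^{-2(m-\beta_{\max})/(2m+1)}$. With this choice, $\widehat f_{KRD}$ attains the rate in expectation, uniformly over $f_0\in\Omega$. It is therefore minimax rate optimal for the multi-indices in Theorem 2, including $\boldsymbol\beta=0$.*

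*Proof.* Apply Theorem 1. In the sketched case, take $\delta_n=\lambda^{1/2}$, as Lemmas 3 and 1(iii) allow. By Lemma 2(ii), $nh^2\to\infty$ forces $\log(1/\lambda)\lesssim\log n$. The displayed bound now follows from Lemma 2(ii) and (iii).

For the stated choice of $\lambda$, we have $nh\lambda\asymp1$, and hence $nh^2\asymp h/\lambda\to\infty$. The bound in expectation follows from Theorem 3 and Lemma 2(iii). □

## References

Anonymous (2023). Kernel ridge density estimation in smoothing spline ANOVA models: a random sketching approach. Unsigned manuscript dated October 18, 2023.

Bach, F. (2010). Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Gu, C. and Qiu, C. (1993). Smoothing spline density estimation: theory. *Annals of Statistics*, 21(1):217–234.

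Gu, C. and Wang, J. (2003). Penalized likelihood density estimation: direct cross-validation and scalable approximation. *Statistica Sinica*, 13:811–826.

Huang, J. Z. and Su, Y. (2021). Asymptotic properties of penalized spline estimators in concave extended linear models: rates of convergence. *Annals of Statistics*, 49(6):3383–3407.

Liaw, C., Mehrabian, A., Plan, Y., and Vershynin, R. (2017). A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*. Springer. Theorem numbering follows arXiv:1603.00897.

Lin, Y. (2000). Tensor product space ANOVA models. *Annals of Statistics*, 28(3):734–755.

Marteau-Ferey, U., Ostrovskii, D., Bach, F., and Rudi, A. (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. In *Conference on Learning Theory*. arXiv:1902.03046.

Nesterov, Y. (2004). *Introductory Lectures on Convex Optimization*. Kluwer.

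Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. *Annals of Statistics*, 10(3):795–810.

Sun, T. and Tran-Dinh, Q. (2019). Generalized self-concordant functions: a recipe for Newton-type methods. *Mathematical Programming*, 178:145–213.

Yang, Y., Pilanci, M., and Wainwright, M. J. (2017). Randomized sketches for kernels: fast and optimal nonparametric regression. *Annals of Statistics*, 45(3):991–1023.
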